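\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Err}{Err}

\title{Private Stochastic Saddle Points and Variational Inequalities in Every Geometry: Privacy Only Shortens the Horizon}
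\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic saddle point problems (SSP) and stochastic monotone variational inequalities (SVI) under $(\epsilon,\delta)$-differential privacy, with no restriction on the geometry. The domain is any convex body in $\R^d$, the operator takes values in any symmetric convex body, and no smoothness is assumed. Let $\rr_N$ be the optimal average regret of \emph{non-private} online linear optimization in this geometry after $N$ rounds. We prove that $n$ samples suffice for a strong gap of $\tilde O(\rr_N)$ with $N=\min\{n,n^2\epsilon^2/d\}$. Moreover, $d$ can be replaced by a metric entropy of the range of the operator. For every $s$-uniformly convex norm, this gives the rate $\tilde O\big(n^{-1/s}+(\frac{\sqrt d}{n\epsilon})^{2/s}\big)$. We show that our general bound is nearly optimal for all $\ell_p$ and Schatten-$p$ norms, $p\in[1,\infty]$, at all sample sizes, and that the term $\frac{\sqrt d}{n\epsilon}$ is unavoidable, up to $\log d$, in every norm. The main tool is a mechanism that tracks an adaptive sequence of operator values through Gaussian measurements of nonlinear embeddings. By a duality argument, either some embedding is informative, or the remaining error costs an online learner no more than a short martingale would. The results are information-theoretic: the mechanism is not computationally efficient.
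\end{abstract}

\section{Introduction}
Many learning tasks, including distributionally robust and fair learning, ask for an equilibrium rather than a minimizer. In a stochastic saddle point problem (SSP), one receives $n$ i.i.d.\ samples from an unknown distribution $\cD$ and seeks an approximate solution of
\begin{equation}\label{eq:ssp}
\min_{w\in\cW}\max_{\theta\in\Theta}\Big\{F_\cD(w,\theta):=\E_{x\sim\cD}f(w,\theta;x)\Big\},
\end{equation}
where $f$ is convex-concave. In a stochastic variational inequality (SVI), the samples specify monotone operators $g(\cdot;x)$ with mean $G_\cD$, and the target is a point $z^*\in\cZ$ with
\begin{equation}\label{eq:svi}
\ip{G_\cD(z)}{z^*-z}\le 0\qquad\text{for all }z\in\cZ.
\end{equation}

Without privacy, one method handles both problems in any geometry: run an online learner, such as mirror descent, for $n$ rounds. The resulting gap is bounded by a constant times the optimal average regret at horizon $n$.

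No comparable principle has been available under differential privacy (DP). Bassily, Guzm\'an and Menart \cite{BGM24} obtained the strong-gap rate $\tilde O(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon})$ in $\ell_p$ setups with $p\in[1,2]$. This equals the non-private rate $N^{-1/2}$ at the shorter horizon $N=\min\{n,n^2\epsilon^2/d\}$. Their proof uses two features of these norms: there is a strongly convex regularizer of small range, and Gaussian noise is small in the dual norm. A general geometry has neither. We show that the same change of horizon nevertheless always suffices.

\subsection{Contributions}
A geometry is a pair $(\cZ,\cG)$, consisting of the domain and a symmetric convex set containing the operator values. Let $\rr_N$ be its online rate (Section~\ref{sec:prelim}). Our main result (Theorems~\ref{thm:ssp} and~\ref{thm:svi}) is that, in every geometry, SSPs and SVIs admit $(\epsilon,\delta)$-DP algorithms whose strong gap on the population is $\tilde O(\rr_N)$ as soon as
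\begin{equation}\label{eq:law}
n=\tilde\Omega\Big(N+\frac{\sqrt{N\cdot H}}{\epsilon}\Big).
\end{equation}
Here $H\le d\log(5N)$ is the metric entropy of $\cG$ at scale $\rr_N$. The sample cost of privacy is thus at most the geometric mean of the online horizon and the entropy, divided by $\epsilon$. Losses may be nonsmooth and operators may be discontinuous. This has the following consequences.
\begin{itemize}
\item In every geometry, the strong gap is $\tilde O(\rr_N)$ at $N=\min\{n,n^2\epsilon^2/d\}$.
\item In every $s$-uniformly convex norm, the gap is $\tilde O\big(n^{-1/s}+(\frac{\sqrt d}{n\epsilon})^{2/s}\big)$. No coordinate structure or symmetry is needed.
\item If $\cG$ is a polytope with $2M$ vertices, then for every domain the gap is $\tilde O(\rr_N)$ at $N=n\epsilon/\sqrt{\log(2M)}$. The dimension then enters only through $\rr_N$ and logarithmic factors.
\end{itemize}
We also prove lower bounds. They show that the first consequence is tight, up to logarithms, for every $\ell_p$ and Schatten-$p$ norm (Corollary~\ref{cor:lp}), so the horizon cannot be improved in general. They further show that the rate is $\Omega\big(\min\{1,\frac{\sqrt d}{n\epsilon}\}/\log(2d)\big)$ in every norm.

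We do not claim that \eqref{eq:law} is tight for each individual geometry. Also, our mechanism is the solution of a very large linear program, so the algorithms of \cite{BGM24} remain preferable where they apply.

\subsection{Related Work}
Optimal rates for private convex minimization are known in $\ell_p$ setups with $p\le 2$ \cite{BFTT19,AFKT21,BGN21}. For a general norm, Gopi et al.\ \cite{GLLST23} obtain excess risk $\tilde O\big(L\sqrt{\Omega}(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon})\big)$ for $L$-Lipschitz losses, where $\Omega$ is the range of a $1$-strongly convex regularizer. See \cite{GST26} for recent progress on the query complexity of this approach. Since $\rr_N\le L\sqrt{2\Omega/N}$, our bound recovers theirs up to logarithms, and it can be polynomially smaller. For instance, on $\ell_p$ with $p>2$ their privacy term is $d^{1-1/p}/(n\epsilon)$. Voitovych et al.\ \cite{VHA25} proved the lower bound $\min\{(\frac{\sqrt d}{n\epsilon})^{2/p},\frac{d^{1-1/p}}{n\epsilon},1\}$ in this case and list the optimal rate as open. Our upper bound matches their lower bound.

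Private SVIs were first studied in \cite{BG24}. The optimal strong gap for SSPs was obtained in \cite{BGM23} in Euclidean space and in \cite{BGM24} for $p\le2$. The latter work also treats SVIs with a Lipschitz operator. Smooth polyhedral SSPs admit nearly dimension-free rates \cite{GGP24}. In private query release, bounds involving the square root of an entropy are known for $\ell_2$ and $\ell_\infty$ error \cite{HR10,NTZ13,BBNS19}.

Our proof draws on several existing ideas. The closest is Naor's theorem that a spectral gap controls averages in any $d$-dimensional norm with a logarithmic loss \cite{Nao17,Nao21}, which was applied to nearest neighbor search in \cite{ANNRW18}. Lemma~\ref{lem:key} is a statement of this kind for a regret potential in place of a norm. It uses the semidefinite duality of \cite{SBXD06} and the martingale decomposition of reversible chains from \cite{LZ88,NPSS06}. The potential is a Burkholder-type function, as in \cite{SST11,FRS18}. Charging Bayesian error to information gain follows \cite{RV16}, and the dyadic schedule comes from continual release \cite{DNPR10}. Section~\ref{sec:ssp} is a Bregman form of recursive regularization and localization \cite{AZ18,FKT20,BGM23,BGM24}.

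\section{Preliminaries}\label{sec:prelim}
Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. The letters $c,C$ denote positive absolute constants, $\tilde O$ hides factors polylogarithmic in $n,d,1/\delta$, and $|\cdot|$ is the Euclidean norm. Losses are integrable, and subgradients and maximizers are selected measurably. For a random vector, $\Var X=\E|X-\E X|^2$.

\paragraph{Geometries.}
A geometry is a pair of nonempty compact convex sets $\cZ,\cG\subseteq\R^d$ with $\cG=-\cG$. We translate $\cZ$ so that $0\in\cZ$, and write
\[
h(y)=\max_{z\in\cZ}\ip yz,\qquad \|y\|_\cZ=h(y)+h(-y),\qquad \|z\|_\cG=\max_{v\in\cG}\ip vz .
\]
An operator is a map $g:\cZ\times\cX\to\cG$. For a dataset $S\in\cX^n$, we let $G_S(z)=\frac1n\sum_{x\in S}g(z;x)$.

\paragraph{Online Rate and Entropy.}
Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. The online rate is
\[
\rr_N=\frac1N\sup\ \E\,h\Big(\sum_{t=1}^N\sigma_tv_t\Big),
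\]
where the supremum is over \emph{predictable} sequences $v_t=v_t(\sigma_1,\dots,\sigma_{t-1})\in\cG$. This sequential Rademacher complexity is within a factor $2$ of the minimax average regret of online linear optimization on $\cZ$ against losses in $\cG$ \cite{RST15}. We assume $\rr_1>0$, since otherwise every point is a solution. For $\eta>0$, let $\cG_0\subseteq\cG$ be a smallest $\eta$-net of $\cG$ in $\|\cdot\|_\cZ$, and set $H(\eta)=\max\{1,\log|\cG_0|\}$.

\begin{fact}\label{fact:basic}
(i) $N\rr_N$ is nondecreasing, and $\|v\|_\cZ\le2\rr_1\le 2N\rr_N$ for $v\in\cG$.
(ii) If $\eta\ge\rr_N$, then $H(\eta)\le d\log(5N)$.
(iii) If $\cG$ has $2M$ vertices and $N\ge2$, then $H(4\rr_N)\le N\log(2M)$.
(iv) The online rate of a product of two geometries is the sum of their online rates.
\end{fact}

\paragraph{Stochastic Saddle Point Problems.}
Here $\cZ=\cW\times\Theta$ and $\cG=\cG_w\times\cG_\theta$. Each $f(\cdot,\cdot;x)$ is convex-concave, and its saddle operator $g=[\nabla_wf,-\nabla_\theta f]$, for some selection of subgradients, takes values in $\cG$. We write $F_S$ for the empirical loss. The strong gap of an output $[\hat w,\hat\theta]$ is
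\[
\Gap_{\mathrm{SP}}=\E\Big[\max_{\theta\in\Theta}F_\cD(\hat w,\theta)-\min_{w\in\cW}F_\cD(w,\hat\theta)\Big].
\]

\paragraph{Stochastic Variational Inequalities.}
Here we assume only that $\ip{g(z;x)-g(z';x)}{z-z'}\ge0$ for all $z,z',x$. The strong gap of an output $\hat z$ is
\[
\Gap_{\mathrm{VI}}=\E\sup_{u\in\cZ}\ip{G_\cD(u)}{\hat z-u}.
\]

\paragraph{Differential Privacy \cite{DMNS06}.}
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$ whenever $S$ and $S'$ differ in one record. We use the following consequence of \cite{BS16}. Releasing $k$ adaptively chosen statistics, each of $\ell_2$-sensitivity $s$ and perturbed by standard Gaussian noise, is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP with $\rho=ks^2/2$.

\subsection{Examples of Geometries}\label{sec:examples}
In a \emph{norm setup}, $\cZ$ has diameter $D$ in a norm $\|\cdot\|$, and $\cG$ is the dual ball of radius $L$. If the norm is $s$-uniformly convex, that is, its modulus of convexity has power type $s$, then $\rr_N\le\kappa DL\,N^{-1/s}$, where $\kappa$ depends only on the modulus \cite{Pis75}.

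Now consider the $\ell_p$ norm on $\R^k$, where $d=k$, or the Schatten-$p$ norm on $\R^{k\times k}$, where $d=k^2$. The inequalities of \cite{BCL94} and a comparison with the Euclidean norm give $\rr_N=\tilde O(DL\cdot\alpha_{p,k}(N))$, where
\begin{equation}\label{eq:lp}
\alpha_{p,k}(N)=\min\big\{N^{-1/s},\ k^{1/2-1/s}N^{-1/2}\big\},\qquad s=\max\{p,2\}.
\end{equation}

\section{A Private Tracking Mechanism for Arbitrary Geometries}\label{sec:track}
In this section, we show how to privately supply an online learner with surrogates for the empirical operator. An \emph{online rule} $\cL$ is any deterministic map from finite sequences in $\cG$ to $\cZ$. Given $v_1,\dots,v_N\in\cG$, let $z_t=\cL(v_1,\dots,v_{t-1})$ and define
\[
\Err(S,v)=\max_{u\in\cZ}\frac1N\sum_{t=1}^N\ip{G_S(z_t)-v_t}{z_t-u}.
\]
This quantity bounds the extra average regret caused by showing the learner $v_t$ in place of $G_S(z_t)$.

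\paragraph{Algorithm Overview.}
Let $N$ be a power of two, and let $\round(\cdot)$ map $\cG$ to a nearest point of the net $\cG_0$. After rounding, we may assume that $g$ takes values in $\cG_0$ and that $\cX$ is finite. By the minimax theorem, it then suffices to succeed on average when $S$ is drawn from a known prior $\pi$. Appendix~\ref{app:track} justifies both reductions.

For a dyadic interval $I\subseteq[N]$ of length $T$, define
\[
e_I=\sum_{t\in I}G_S(z_t),\qquad \tilde e_I=\round(e_I/T),\qquad m_I=\sum_{t\in I}g(z_t;x_{i_t}),
\]
where the indices $i_t$ are independent and uniform in $[n]$. The vector $m_I$ lies in the $T$-fold sumset $\cM=\cG_0+\dots+\cG_0$. Join $a,b\in\cM$ by an edge if $a-b\in2\cG$. This graph has diameter at most $T$. A map $\varphi:\cM\to\R^{|\cM|}$ is \emph{admissible} if $|\varphi(a)-\varphi(b)|\le1$ on every edge. Given the current posterior of $S$, let
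\begin{equation}\label{eq:V}
V=\max_{\varphi\text{ admissible}}\Var\big(\E[\varphi(m_I)\mid\tilde e_I]\big).
\end{equation}
Algorithm~\ref{alg:track} repeatedly measures the statistic $\Phi(S)=\E[\varphi(m_I)\mid S]$ for the maximizing $\varphi$.

\begin{algorithm}[h]
\caption{Tracking under a prior $\pi$}\label{alg:track}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, operator $g$, online rule $\cL$, horizon $N$, entropy $H=H(\eta)$
\FOR{$t=1$ to $N$}
\STATE Set $z_t=\cL(v_1,\dots,v_{t-1})$ and let $v_t$ be the rounded posterior mean of $G_S(z_t)$
\FOR{each dyadic interval $I$ ending at $t$ with $T=|I|\ge2$, shortest first}
\STATE Draw a public $j$ uniformly from $\{0,\dots,\lceil16TH\rceil-1\}$
\STATE Repeat $j$ times: solve \eqref{eq:V}, release $\frac1{2T}\Phi(S)+\mathcal N(0,\mathbb I)$, and update the posterior
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $v_1,\dots,v_N$
\end{algorithmic}
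\end{algorithm}

\paragraph{Guarantees of Tracking.}
The final guarantee holds for every dataset and requires no monotonicity.

\begin{theorem}\label{thm:track}
Let $2\le N\le n$ be a power of two, let $\eta\ge\rr_N$, and suppose that $n\ge C\sqrt{NH(\eta)\log N\log(1/\delta)}/\epsilon$. For every operator $g$ and online rule $\cL$, there is an $(\epsilon,\delta)$-DP algorithm with output $v\in\cG^N$ such that, for every $S\in\cX^n$,
\[
\E\Err(S,v)\le C\eta\log^2(N)\log^2(dN).
\]
\end{theorem}

\paragraph{Key Proof Ideas.}
A norm bound on the error of each interval would not suffice. Combining $N/T$ martingale errors of norm $T\rr_T$ leads to the product of the rates at horizons $T$ and $N/T$, which can be far larger than $\rr_N$. We therefore measure errors by their effect on an optimal regret potential.

\begin{lemma}\label{lem:potential}
If $\eta\ge\rr_N$, there is a convex function $\Psi:\R^d\to\R$ with $h\le\Psi\le h+N\eta$ and $\Psi(y+y')\le\Psi(y)+h(y')$. Moreover, for any selection $z(y)\in\partial\Psi(y)\subseteq\cZ$ and any $v\in t\cG$, $t>0$,
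\[
\Delta_y(v):=\Psi(y+v)-\Psi(y)-\ip{z(y)}v\le2\lceil t\rceil^2\eta .
\]
\end{lemma}

For a bounded random vector $\xi$, define
\[
\cost(\xi)=\sup_{y\in\R^d,\ |s|\ge1}\frac{\E\Psi(y+s\xi)-\Psi(y)}{\eta s^2}.
\]
A martingale with $T$ increments in $\cG$ has cost $O(T)$, and costs add along martingales. The next two lemmas concern one interval $I$ of length $T\le n$, fixed points $z_t$, and any full-support law of $S$.

\begin{lemma}[Uninformative embeddings imply small cost]\label{lem:key}
$\cost(e_I-\E e_I)\le C(T+V)\log^2(dN)$.
\end{lemma}

\begin{lemma}[Information gain]\label{lem:info}
One release in Algorithm~\ref{alg:track} has $\ell_2$-sensitivity at most $\frac1{2n}$, and its mutual information with $\tilde e_I$ is at least $V/(16T^2)$.
\end{lemma}

Since $\tilde e_I$ has entropy at most $H$, about $TH$ releases bring $V$ down to $T$. At that point the error on $I$ costs about as much as ordinary sampling noise. Summing over intervals gives $O(NH\log N)$ releases of sensitivity $O(1/n)$, which explains \eqref{eq:law}.

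To prove Lemma~\ref{lem:key}, we take the dual of \eqref{eq:V}. It is a reversible Markov chain on $\cM$ that makes $2V$ jumps per unit time on average, each in $2\cG$. Alternating this chain with resampling given $\tilde e_I$ produces a constant spectral gap. Reversibility then lets us express the error through martingales with few jumps.

\section{Rates for Private Saddle Point Problems in Every Geometry}\label{sec:ssp}
\paragraph{Setup.}
Theorem~\ref{thm:track} controls only empirical quantities. As in \cite{BGM24}, we reach the population by comparing with saddle points of regularized population problems. A general geometry has no suitable squared norm, so we regularize with the convex conjugate $\Psi^*$. For $y\in\R^d$, let
\[
B_y(z)=\Psi^*(z)-\ip yz+\Psi(y).
\]
This function is nonnegative and vanishes at $z(y)$. For $\lambda>0$, let $\cL_{y,\lambda}$ be the online rule $z_t=z(y-\bar v_{t-1}/\lambda)$, where $\bar v_t$ is the average of $v_1,\dots,v_t$ and $\bar v_0=0$.

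We apply these definitions separately to $(\cW,\cG_w)$ and $(\Theta,\cG_\theta)$, with the same $N$ and $\eta$. In the primal geometry, we write $w(y)$ for $z(y)$.

\begin{algorithm}[h]
\caption{Recursive regularization with the regret potential}\label{alg:local}
\begin{algorithmic}[1]
\REQUIRE Disjoint datasets $S_0,\dots,S_{J-1}$ of size at least $N$, where $J=\log_2N$
\STATE Set $y_0=0$ and $\lambda_j=2^j/N$
\FOR{$j=0$ to $J-1$}
\STATE Apply Theorem~\ref{thm:track} to $S_j$, with the rule $\cL_{y_j,\lambda_j}$ on $\cW$ and $\cL_{0,1/N}$ on $\Theta$
\STATE Set $y_{j+1}=y_j-\bar v^w/\lambda_j$, where $\bar v^w$ is the average primal part of the output
\ENDFOR
\STATE \textbf{Output:} $\hat w=w(y_J)$
\end{algorithmic}
\end{algorithm}

\paragraph{Main Result for DP SSPs.}
Let $\bar F(w)=\max_\theta F_\cD(w,\theta)$. The strong gap is the sum of the primal suboptimality $\bar F(\hat w)-\min\bar F$ and its dual analogue. We therefore run Algorithm~\ref{alg:local} once for each player, on disjoint halves of the data.

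\begin{theorem}\label{thm:ssp}
Let $N\ge2$ be a power of two, let $\eta\ge\rr_N$, and suppose that
\begin{equation}\label{eq:n}
n\ge C\log N\Big(N+\frac{\sqrt{NH(\eta)\log N\log(1/\delta)}}{\epsilon}\Big).
\end{equation}
Every SSP in this geometry has an $(\epsilon,\delta)$-DP algorithm with $\Gap_{\mathrm{SP}}\le C\eta\log^3(N)\log^2(dN)$ for all $\cD$.
\end{theorem}

\begin{corollary}\label{cor:main}
In every geometry, $\Gap_{\mathrm{SP}}=\tilde O(\rr_{N_*})$ is privately achievable with
\[
N_*=\big\lceil\min\{n,\ n^2\epsilon^2/d\}\big\rceil.
\]
If $\cG$ has $2M$ vertices, the same holds with $N_*$ replaced by $\lceil n\epsilon/\sqrt{\log(2M)}\rceil$.
\end{corollary}

The proofs are in Appendix~\ref{app:ssp}. Taking $\Theta$ to be a point gives the same rates for stochastic convex optimization.

\section{Extension to Variational Inequalities}\label{sec:svi}
\subsection{Reduction to Saddle Point Problems}
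A monotone operator need not be a saddle operator. Following Krauss and Fitzpatrick \cite{Kra85,Fit88}, however, it can be represented by a convex-concave function of twice as many variables. Fix a countable dense set $\cZ_0\subseteq\cZ$ and define
\begin{equation}\label{eq:krauss}
f(z,u;x)=\min_{v\in\cG}\ \sup_{z'\in\cZ_0}\big\{\ip v{z'-u}+\ip{g(z';x)}{z-z'}\big\}.
\end{equation}
Restricting $v$ to $\cG$ keeps the second player in the original geometry.

\begin{lemma}\label{lem:krauss}
The loss \eqref{eq:krauss} defines an SSP in the geometry $(\cZ\times\cZ,\cG\times\cG)$. For every $z\in\cZ$,
$\sup_{u\in\cZ}\ip{G_\cD(u)}{z-u}\le\bar F(z)-\min\bar F$.
\end{lemma}

\subsection{Main Result for DP SVIs}
\begin{theorem}\label{thm:svi}
Theorem~\ref{thm:ssp} and Corollary~\ref{cor:main} hold for every SVI, with $\Gap_{\mathrm{VI}}$ in place of $\Gap_{\mathrm{SP}}$.
\end{theorem}

Combining this with \eqref{eq:lp} and the lower bounds of Appendix~\ref{app:lower} determines the rates in the classical norms.

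\begin{corollary}\label{cor:lp}
Let $p\in[1,\infty]$ and $\delta\le\frac1{64n}$. In the $\ell_p$ or Schatten-$p$ setup, the minimax strong gap of $(\epsilon,\delta)$-DP SVIs is $\tilde\Theta(DL\cdot\alpha_{p,k}(N_*))$. For SSPs whose two players have such setups and equal dimension, the minimax strong gap is the sum of the two corresponding rates, up to logarithmic factors.
\end{corollary}

\appendix

\section{Supplementary Lemmas}
\begin{proof}[Proof of Fact~\ref{fact:basic}]
(i) A predictable sequence can be padded with zeros, and $\rr_1=\frac12\max_{v\in\cG}\|v\|_\cZ$.

(ii) Pass to the quotient by the kernel of $\|\cdot\|_\cZ$. By (i), $\cG$ lies in a ball of radius $2N\eta$. Comparing volumes, a maximal $\eta$-separated subset has at most $(1+4N)^d$ points.

(iii) Write $v\in\cG$ as the mean of a random vertex. By symmetrization, the average of $N$ independent copies has expected distance at most $4\rr_N$ from $v$. There are at most $(2M)^N$ such averages.

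(iv) The function $h$ splits as a sum, and the two predictable sequences are chosen separately.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Define
\[
\Psi(y)=\sup\ \E\Big[h\Big(y+\sum_{t\le\tau}\sigma_tv_t\Big)-\eta\tau\Big],
\]
where the supremum is over predictable sequences in $\cG$ and bounded stopping times $\tau\ge0$. The function $\Psi$ is convex, and $\tau=0$ shows $\Psi\ge h$. Subadditivity of $h$ gives $\Psi(y+y')\le\Psi(y)+h(y')$.

Cut time into blocks of length $N$. Conditionally on the past, each block reached before stopping contributes at most $N\eta$ to the expectation of $h$. Hence
\[
\E h\Big(\sum_{t\le\tau}\sigma_tv_t\Big)\le N\eta\,\E\lceil\tau/N\rceil\le N\eta+\eta\E\tau,
\]
and $\Psi\le h+N\eta$.

Taking a first step $\pm v$ with $v\in\cG$ and continuing near-optimally shows that $\Psi(y+v)+\Psi(y-v)-2\Psi(y)\le2\eta$. For an integer $k\ge1$, sum this inequality at the points $y+iv$, $|i|<k$, with weights $k-|i|$. This gives
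\[
\Delta_y(kv)+\Delta_y(-kv)=\Psi(y+kv)+\Psi(y-kv)-2\Psi(y)\le2k^2\eta.
\]
Since $\Delta_y\ge0$ and $t\cG\subseteq\lceil t\rceil\cG$, the last claim follows.
\end{proof}

We write $\cost(\xi\mid\cF)$ for the cost of the conditional law of $\xi$. The cost is nonnegative by convexity, and it is unchanged by $\xi\mapsto-\xi$.

\begin{lemma}\label{lem:cost}
For bounded random vectors on a common probability space, the following hold.
\begin{enumerate}
\item[(a)] $\sqrt{\cost(\xi+\xi')}\le\sqrt{\cost(\xi)}+\sqrt{\cost(\xi')}$.
\item[(b)] $\cost(\E[\xi\mid\cF])\le\cost(\xi)$ and $\cost(\xi/2)\le\cost(\xi)$.
\item[(c)] If $\xi$ is $\cF$-measurable, then $\cost(\xi+\xi')\le\cost(\xi)+\E\cost(\xi'\mid\cF)$.
\item[(d)] If $\E\xi=0$ and $\xi\in2\cG$, then $\cost(\xi)\le32$.
\item[(e)] $\cost(\xi)\le\E\|\xi\|_\cZ/\eta$ and $\E h(\xi)\le\eta(N+\cost(\xi))$.
\end{enumerate}
\end{lemma}
\begin{proof}
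For $a\in(0,1)$, the point $y+s(\xi+\xi')$ is a convex combination of $y+s\xi/a$ and $y+s\xi'/(1-a)$. Hence $\cost(\xi+\xi')\le\cost(\xi)/a+\cost(\xi')/(1-a)$, and optimizing over $a$ gives (a). Part (b) is Jensen's inequality. For (c), condition on $\cF$ and use the base point $y+s\xi$. For (d),
\[
\E\Psi(y+s\xi)-\Psi(y)=\E\Delta_y(s\xi)\le2\lceil2|s|\rceil^2\eta\le32s^2\eta .
\]
Part (e) follows from $\Psi(y+s\xi)-\Psi(y)\le|s|\|\xi\|_\cZ$, from $h\le\Psi$, and from $\Psi(0)\le N\eta$.
\end{proof}

\section{Missing Results from Section~\ref{sec:track}}\label{app:track}
\subsection{Reduction to a Known Prior}
Restrict the output to $\cG_0^N$. The points $z_t$ then range over a finite set $\cZ_1$. Replace each record $x$ by the function $z\mapsto\round(g(z;x))$ on $\cZ_1$. This changes $\Err$ by at most $\eta$ and acts on each record separately. We may therefore take $\cX$ to be the finite set of all functions $\cZ_1\to\cG_0$, with $g(z;x)=x(z)$.

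The $(\epsilon,\delta)$-DP randomized maps $\cX^n\to\cG_0^N$ form a compact polytope. The expected error is bilinear in the map and in the law $\pi$ of $S$. By von Neumann's theorem, it suffices to give, for each $\pi$, a private algorithm with the claimed error on average over $\pi$.

By continuity, we may assume that $\pi$ has full support. Gaussian likelihoods are positive, so every posterior also has full support. As $T\le n$, the vector $m_I$ then takes each value in $\cM$ with positive probability.

\subsection{Proof of Lemma~\ref{lem:key}}
We drop the subscript $I$. Let $\nu$ be the law of $m$, and let $u(a)=a-\E m$ for $a\in\cM$. The cost of a function on $\cM$ means the cost of its value at $m$. Since $e-\E e=\E[u(m)\mid S]$, it suffices to bound $\cost(u)$. By Lemma~\ref{lem:cost}(b), a Markov operator that preserves $\nu$ does not increase the cost.

\paragraph{Step 1: Duality.}
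In terms of the Gram matrix of $\varphi$, problem \eqref{eq:V} is a semidefinite program. It is strictly feasible and has finite value. Its dual optimum is therefore attained: there are edge weights $c_{ab}\ge0$ of total mass $V$ such that, for every $f:\cM\to\R$,
\begin{equation}\label{eq:dual}
\Var\big(\E[f(m)\mid\tilde e]\big)\le\sum_{\{a,b\}}c_{ab}(f(a)-f(b))^2=\ip f{\Gamma f}_\nu .
\end{equation}
Here $\Gamma f(a)=\nu(a)^{-1}\sum_bc_{ab}(f(a)-f(b))$. The operator $-\Gamma$ generates a $\nu$-reversible chain. Its jump rate $\gamma(a)=\nu(a)^{-1}\sum_bc_{ab}$ has mean $2V$ under $\nu$.

\paragraph{Step 2: A spectral gap.}
Let $(e',m')$ be a conditionally independent copy of $(e,m)$ given $\tilde e$. Define $Pf(m)=\E[f(m')\mid m]$ and $Q=P\exp(-\Gamma)$. Both are Markov operators preserving $\nu$. For mean-zero $f$, Jensen's inequality and \eqref{eq:dual} give
\[
\|Qf\|_{L^2(\nu)}^2\le\Var\big(\E[(\exp(-\Gamma)f)(m)\mid\tilde e]\big)\le\ip f{\Gamma\exp(-2\Gamma)f}_\nu\le\tfrac14\|f\|_{L^2(\nu)}^2,
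\]
since $t\exp(-2t)\le1/4$ for $t\ge0$.

By John's theorem, $\|\cdot\|_\cZ$ is within a factor $\sqrt d$ of a Euclidean seminorm. Also, $\|u\|_\cZ\le4TN\eta$ by Fact~\ref{fact:basic}(i). Applying the last display coordinatewise, we get
\[
\E\|Q^ku\|_\cZ\le2^{-k}\sqrt d\cdot4TN\eta\le T\eta\qquad\text{for }k=\lceil\log_2(4\sqrt dN)\rceil .
\]
Thus $\cost(Q^ku)\le T$. Now write
\[
u=Q^ku+\sum_{i=0}^{k-1}Q^i\big[(u-Pu)+P(u-\exp(-\Gamma)u)\big].
\]
By Lemma~\ref{lem:cost}(a),
\begin{equation}\label{eq:split}
\sqrt{\cost(u)}\le\sqrt T+k\sqrt{\cost(u-Pu)}+k\sqrt{\cost(u-\exp(-\Gamma)u)} .
\end{equation}

\paragraph{Step 3: The resampling term.}
We have $(u-Pu)(m)=\E[m-m'\mid m]$ and
\[
m-m'=(m-e)+(e-e')-(m'-e').
\]
Given $S$, the vector $m-e$ is a sum of $T$ independent mean-zero vectors in $2\cG$. By Lemma~\ref{lem:cost}(c,d), its cost is at most $32T$, and the same holds for $m'-e'$. Since $e/T$ and $e'/T$ round to the same point, $\|e-e'\|_\cZ\le2T\eta$, and so $\cost(e-e')\le2T$. Hence $\cost(u-Pu)\le162T$.

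\paragraph{Step 4: The jump term.}
For an integer $\ell>\max_a\gamma(a)$, the matrix $A=\mathbb I-\Gamma/\ell$ is a $\nu$-reversible Markov kernel. Let $a_0,\dots,a_\ell$ be the corresponding stationary chain, and consider the martingale differences $\zeta_i=u(a_i)-Au(a_{i-1})$.

Given $a_{i-1}=a$, the chain jumps with probability $q=\gamma(a)/\ell$. Every jump lies in $2\cG$, and so does the mean $v$ of a jump. Thus $\zeta_i\in4\cG$ when the chain jumps, and $\zeta_i=-qv$ otherwise. Since $\Delta_y$ is convex and vanishes at zero, for $|s|\ge1$ we have
\[
\E[\Delta_y(s\zeta_i)\mid a_{i-1}=a]\le q\cdot128s^2\eta+q\,\Delta_y(-sv)\le160\,qs^2\eta .
\]
By Lemma~\ref{lem:cost}(c), $\cost(\sum_i\zeta_i)\le160\,\E\gamma(m)=320V$. Reversibility gives
\[
\E\Big[\sum_{i=1}^\ell\zeta_i\ \Big|\ a_\ell\Big]=\sum_{i=1}^\ell(A^{\ell-i}-A^{\ell-i+2})u(a_\ell)=(\mathbb I+A)(\mathbb I-A^\ell)u(a_\ell).
\]
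As $\ell\to\infty$, the function on the right converges uniformly to $2(u-\exp(-\Gamma)u)$. By Lemma~\ref{lem:cost}(a,e), the cost is continuous under uniform convergence. Part (b) now yields $\cost(u-\exp(-\Gamma)u)\le320V$. Substituting Steps 3 and 4 into \eqref{eq:split} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:info}}
Use the same indices $i_t$ for two neighboring datasets. The two values of $m_I$ are joined by a path with at most one edge for each draw of the changed record. The expected number of such draws is $T/n$. So $\Phi$ has sensitivity at most $T/n$, which proves the first claim.

For the second, let $X=(\Phi-\E\Phi)/(2T)$ and $b=\E[X\mid\tilde e]$. Then $|X|\le1/2$ and $\E|b|^2=V/(4T^2)$. Up to a known shift, the release is $Y=X+\mathcal N(0,\mathbb I)$. Let $b'$ be a copy of $b$ independent of $(X,Y)$. The Donsker--Varadhan inequality, with test function $\ip bY-|b|^2/2$, gives
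\[
\mathsf I(\tilde e;Y)\ge\tfrac12\E|b|^2-\log\E\exp\ip{b'}X\ge\tfrac12\E|b|^2-\E\ip{b'}X^2\ge\tfrac14\E|b|^2 .
\]
Here we used $\exp(t)\le1+t+t^2$ for $|t|\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:track}}
\textit{Privacy Bound:} Algorithm~\ref{alg:track} makes at most $16NH\log_2N$ releases. Each is chosen using only public information and has sensitivity at most $\frac1{2n}$ on all neighboring datasets. Privacy follows from Gaussian composition and the assumption on $n$.

\medskip\noindent
\textit{Utility Bound:} Let $S\sim\pi$. For a singleton $I=\{t\}$, let $\cF_I$ be the public history when $z_t$ is chosen. For a longer dyadic interval, let $\cF_I$ be the history just after its releases. Set $\xi_I=e_I-\E[e_I\mid\cF_I]$. We claim that
\begin{equation}\label{eq:block}
\E\cost(\xi_I\mid\cF_I)\le C|I|\log^2(dN).
\end{equation}
For singletons this is Lemma~\ref{lem:cost}(d). Otherwise, imagine making all $R=\lceil16TH\rceil$ releases, and let $V_j$ be the value of \eqref{eq:V} after $j$ of them. Lemma~\ref{lem:info} and the chain rule for mutual information give
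\[
\sum_{j<R}\frac{\E V_j}{16T^2}\le\log|\cG_0|\le H.
\]
So $\E V_j\le T$ for a uniformly random $j$. Applying Lemma~\ref{lem:key} to the posterior at that time proves \eqref{eq:block}.

If $I$ has children $I'$ and $I''$, then $\xi_{I'}+\xi_{I''}=\xi_I+\E[\xi_{I'}+\xi_{I''}\mid\cF_I]$. Writing $I^+$ for the parent of $I$ and telescoping, we obtain
\[
\sum_{t=1}^N\xi_{\{t\}}=\xi_{[N]}+\sum_{I\ne[N]}\E[\xi_I\mid\cF_{I^+}].
\]
Group the last sum by the length of $I$ and by whether $I$ is a left or right child. Within a group, the releases for $I^+$ end before the next interval begins. So when we reach an interval $I$, the earlier terms of its group are $\cF_I$-measurable. By Lemma~\ref{lem:cost}(b,c) and \eqref{eq:block}, the sum of each group has cost at most $CN\log^2(dN)$, as does $\xi_{[N]}$. There are $2\log_2N$ groups, and part (a) gives
\[
\cost\Big(\sum_t\xi_{\{t\}}\Big)\le CN\log^2(N)\log^2(dN).
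\]
Finally, $G_S(z_t)-v_t$ is within $\eta$ of $\xi_{\{t\}}$ in $\|\cdot\|_\cZ$, and $\E\ip{\xi_{\{t\}}}{z_t}=0$. Therefore
\[
\E\Err\le\eta+\frac1N\E h\Big(-\sum_t\xi_{\{t\}}\Big),
\]
and Lemma~\ref{lem:cost}(e) completes the proof. \qed

\section{Missing Results from Section~\ref{sec:ssp}}\label{app:ssp}
\subsection{Properties of the Regularizer}
Since $h\le\Psi\le h+N\eta$, the conjugate $\Psi^*$ has domain $\cZ$ and takes values in $[-N\eta,0]$ there. In particular, $0\le B_0/N\le\eta$ on $\cZ$.

\begin{lemma}\label{lem:reg}
Let $N\ge2$, $\lambda\ge1/N$, $k\ge N$ and $\beta=4\eta(3+2\log N)$.
\begin{enumerate}
\item[(a)] For all $z\in\cZ$, $\|z-z(y)\|_\cG\le B_y(z)+2\eta$.
\item[(b)] For all $v_1,\dots,v_k\in\cG$, the rule $\cL_{y,\lambda}$ satisfies
\[
\frac1k\sum_{t=1}^k\big[\ip{v_t}{z_t}+\lambda B_y(z_t)\big]\le\min_{z\in\cZ}\big[\ip{\bar v_k}z+\lambda B_y(z)\big]+\beta .
\]
\item[(c)] Let $\ell(\cdot;x)$ be convex with subgradients in $\cG$, and let $S\sim\cD^k$. Then
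\[
\E\min(\ell_S+\lambda B_y)\ge\min(\ell_\cD+\lambda B_y)-\beta\qquad\text{and}\qquad\E\min\ell_S\ge\min\ell_\cD-\beta-\eta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $v\in\cG$, the Fenchel--Young inequality at $y+v$ gives $\ip v{z-z(y)}\le B_y(z)+\Delta_y(v)$, and $\Delta_y(v)\le2\eta$.

(b) If $y'-y''\in\cG$, then $B_{y''}(z(y'))=\Delta_{y'}(y''-y')\le2\eta$, so (a) gives $\|z(y')-z(y'')\|_\cG\le4\eta$. Since $(\bar v_t-\bar v_{t-1})/\lambda\in(2N/t)\cG$, subdividing this step gives
\[
\|z_t-z_{t+1}\|_\cG\le4\eta(1+2N/t).
\]
Let $\phi_t(z)=\ip{v_t}z+\lambda B_y(z)$. The point $z_{t+1}$ minimizes $\sum_{i\le t}\phi_i$, so by induction $\sum_{t\le k}\phi_t(z_{t+1})\le\min\sum_{t\le k}\phi_t$. As $B_y(z_1)=0$,
\[
\sum_{t\le k}[\phi_t(z_t)-\phi_t(z_{t+1})]\le\sum_{t\le k}\|z_t-z_{t+1}\|_\cG\le4\eta\big(k+2N(1+\log k)\big)\le k\beta .
\]

(c) Run the rule with $v_t=\nabla\ell(z_t;x_t)$. By convexity and (b), the average of $\ell(z_t;x_t)+\lambda B_y(z_t)$ is at most $\min(\ell_S+\lambda B_y)+\beta$. Since $z_t$ is independent of $x_t$, each term has expectation at least $\min(\ell_\cD+\lambda B_y)$. For the second claim, take $y=0$ and $\lambda=1/N$.
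\end{proof}

\subsection{Proof of Theorem~\ref{thm:ssp}}
Split the data into $2\log_2N$ parts of equal size, discarding any remainder. By \eqref{eq:n}, each part satisfies the hypothesis of Theorem~\ref{thm:track}. Each record is used in one stage only, so the whole algorithm is $(\epsilon,\delta)$-DP.

Let $R_j=\lambda_jB_{y_j}$ on $\cW$, and let $z_j^*=[w_j^*,\theta_j^*]$ be a saddle point of $F_\cD(w,\theta)+R_j(w)$. It exists by Sion's theorem, and $w_j^*$ minimizes $\bar F+R_j$. The main step is to show that
\begin{equation}\label{eq:stage}
\E R_{j+1}(w_j^*)\le\omega:=C\eta\log^2(N)\log^2(dN).
\end{equation}
Condition on the earlier stages. Then $z_j^*$ is fixed and $S_j$ is a fresh sample. Let $z_t=[w_t,\theta_t]$ be the iterates of stage $j$. We have
\begin{align*}
\tfrac12R_{j+1}(w_j^*)&=R_j(w_j^*)+\ip{\bar v^w}{w_j^*}-\min_w\big[R_j(w)+\ip{\bar v^w}w\big]\\
&\overset{(i)}\le R_j(w_j^*)-\frac1N\sum_t\big[R_j(w_t)+\ip{v_t}{z_t-z_j^*}\big]+2\beta+\eta\\
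&\overset{(ii)}\le R_j(w_j^*)-\frac1N\sum_t\big[R_j(w_t)+\ip{G_{S_j}(z_t)}{z_t-z_j^*}\big]+\Err+2\beta+\eta\\
&\overset{(iii)}\le R_j(w_j^*)+\max_\theta F_{S_j}(w_j^*,\theta)-\min_w\big[F_{S_j}(w,\theta_j^*)+R_j(w)\big]+\Err+2\beta+\eta .
\end{align*}
The equality holds because $\lambda_jB_{y_{j+1}}$ has minimum zero and differs from $R_j+\ip{\bar v^w}\cdot$ by a constant. Step $(i)$ applies Lemma~\ref{lem:reg}(b) to both players, and step $(ii)$ is the definition of $\Err$. Step $(iii)$ uses convexity-concavity in the form
\[
\ip{G_{S_j}(z_t)}{z_t-z_j^*}\ge F_{S_j}(w_t,\theta_j^*)-F_{S_j}(w_j^*,\theta_t).
\]
Now take expectations. By Lemma~\ref{lem:reg}(c), we may replace $F_{S_j}$ by $F_\cD$ at an additional cost of $2\beta+\eta$. The first three terms then cancel, because $z_j^*$ is a saddle point. Theorem~\ref{thm:track} bounds $\E\Err$, and \eqref{eq:stage} follows.

Since $0\le R_0\le\eta$, we have $\bar F(w_0^*)\le\min\bar F+\eta$. Since $R_{j+1}\ge0$, optimality of $w_{j+1}^*$ gives
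\[
\bar F(w_{j+1}^*)\le\bar F(w_j^*)+R_{j+1}(w_j^*).
\]
Finally, $\lambda_J=1$ and $\bar F$ is $1$-Lipschitz in $\|\cdot\|_{\cG_w}$. So Lemma~\ref{lem:reg}(a) gives
\[
\bar F(\hat w)\le\bar F(w_{J-1}^*)+R_J(w_{J-1}^*)+2\eta .
\]
Summing, $\E\bar F(\hat w)-\min\bar F\le J\omega+3\eta$. The same argument for $-f$, with the players exchanged, bounds the dual suboptimality. By the minimax theorem, the two suboptimalities add up to the strong gap. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
Let $\Lambda=C\log^4(2n)\log(1/\delta)$. If $N_*<2\Lambda$, then any fixed output has gap at most $2\rr_1\le4\Lambda\rr_{N_*}$. Otherwise, let $N$ be the largest power of two not exceeding $N_*/\Lambda$, and take $\eta=4\rr_N$. Condition \eqref{eq:n} holds by Fact~\ref{fact:basic}(ii), or by (iii) in the polytope case. By Fact~\ref{fact:basic}(i), $\rr_N\le2\Lambda\rr_{N_*}$. \qed

\section{Missing Results from Section~\ref{sec:svi}}
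\begin{proof}[Proof of Lemma~\ref{lem:krauss}]
For fixed $u$, the supremum in \eqref{eq:krauss} is jointly convex in $(v,z)$, so $f$ is convex in $z$. As a minimum of affine functions of $u$, it is concave in $u$. On all of $\R^d\times\R^d$, it is $1$-Lipschitz in each argument with respect to $\|\cdot\|_\cG$. Hence its partial subgradients lie in $\cG$.

Choosing $v=g(u;x)$ and using monotonicity gives $f(u,u;x)\le0$ for $u\in\cZ$. Therefore $\min\bar F=\max_u\min_zF_\cD(z,u)\le0$. For $u\in\cZ_0$, choosing $z'=u$ gives $f(z,u;x)\ge\ip{g(u;x)}{z-u}$. Thus
\[
\sup_{u\in\cZ_0}\ip{G_\cD(u)}{z-u}\le\bar F(z)\le\bar F(z)-\min\bar F .
\]
To pass from $\cZ_0$ to $\cZ$, fix $u\in\cZ$ and $t\in(0,1)$, and let $u'\in\cZ_0$ tend to $u+t(z-u)$. Monotonicity and boundedness give $\ip{G_\cD(u')}{z-u}\ge\ip{G_\cD(u)}{z-u}-o(1)$. Hence
\[
\ip{G_\cD(u')}{z-u'}\ge(1-t)\ip{G_\cD(u)}{z-u}-o(1).
\]
Letting $t\to0$ completes the proof.
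\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svi}]
The doubled geometry has online rate $2\rr_N$, and its entropy at scale $2\eta$ is at most $2H(\eta)$. Apply Theorem~\ref{thm:ssp} to \eqref{eq:krauss} and return the primal output. Its primal suboptimality is at most the strong SP-gap, so Lemma~\ref{lem:krauss} gives the claim. The proof of Corollary~\ref{cor:main} then applies unchanged.
\end{proof}

\section{Lower Bounds}\label{app:lower}
For linear losses, the VI-gap equals the excess risk, and so does the SP-gap when the loss depends on one player only. It therefore suffices to prove lower bounds for linear minimization. We use a block version of the fingerprinting argument \cite{DSSUV15}. For $\ell_p$ norms, it recovers the bounds of \cite{BGN21,VHA25} up to logarithms.

\begin{theorem}\label{thm:lower}
Let $\|\cdot\|$ be a norm on $\R^d$ and let $\delta\le\frac1{64n}$. Fix $b$ disjoint blocks of $m$ coordinates each. Let $\gamma$ be a standard Gaussian vector on their union, with blocks $\gamma_1,\dots,\gamma_b$. Set $a=\E\|\gamma\|$ and $a_*=\max_j\E\|\gamma_j\|_*$. There are a convex subset $\cW$ of the unit ball and a $1$-Lipschitz linear loss such that every $(\epsilon,\delta)$-DP algorithm has, on some distribution, expected excess risk at least
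\[
c\,\frac m{aa_*}\min\Big\{1,\frac{b\sqrt m}{n\epsilon}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $\varrho=\sqrt{bm}/(4a)$ and $q=\min\{1,b\sqrt m/(64n\epsilon)\}$. Let $\cW$ consist of the vectors supported on the blocks with $\|w\|\le1$ and $|w|\le\varrho$. Draw $\mu$ with the law of $\gamma$.

Given $\mu$, record $i$ is zero with probability $1-q$, in which case we set $\zeta_i=0$. Otherwise it is $x_i=\mu_{j_i}+\zeta_i$, where $j_i$ is a uniform block and $\zeta_i$ is standard Gaussian on that block. For a large absolute constant $K$, the loss is
\[
f(w;x)=-\frac{\ip wx}{Ka_*}\,\mathbf 1\{\|x\|_*\le Ka_*\}.
\]
The population loss is $-\frac q{bKa_*}\ip w{\mu-\chi}$, where $\chi=\chi(\mu)$ accounts for the truncation. A nonzero record is truncated with probability at most $\sqrt2/K$. By Jensen's inequality and Cauchy--Schwarz, $\E|\chi|^2\le Cbm/\sqrt K$. We fix $K$ so that $\E|\chi|\le\sqrt{bm}/32$.

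The length and direction of $\mu$ are independent, and $\E|\mu|\ge\sqrt{bm}/2$. Hence $\varrho\mu/|\mu|$ has expected norm at most $1/2$, and it lies in $\cW$ with probability at least $1/2$. This gives $\E\max_{w\in\cW}\ip w\mu\ge\varrho\sqrt{bm}/4$.

Next we bound the correlation achieved by the output $\hat w$. Condition on the block labels. The centered vector $\mu-\sum_i\zeta_i$ is jointly Gaussian with the records and uncorrelated with each of them, so it is independent of $\hat w$. Thus $\E\ip{\hat w}\mu=\sum_i\E\ip{\hat w}{\zeta_i}$.

Let $\hat w^{(i)}$ be the output when record $i$ is replaced by zero. Then $\E\ip{\hat w^{(i)}}{\zeta_i}=0$ and $\E|\ip{\hat w^{(i)}}{\zeta_i}|\le q\varrho/\sqrt b$. Fix $\mu$ and the data, and apply privacy to the positive and negative parts of $\ip\cdot{\zeta_i}$, which are bounded by $\varrho|\zeta_i|$. Averaging gives
\[
\E\ip{\hat w}{\zeta_i}\le2\epsilon q\varrho/\sqrt b+2\delta q\varrho\sqrt m .
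\]
Hence $\E\ip{\hat w}\mu\le\varrho\sqrt{bm}/16$. The expected excess risk is therefore at least
\[
\frac q{bKa_*}\,\varrho\sqrt{bm}\Big(\frac14-\frac1{16}-\frac2{32}\Big)=\frac{qm}{32Kaa_*}.\qedhere
\]
\end{proof}

\paragraph{Every norm.}
By the theorem of Figiel, Tomczak-Jaegermann and Pisier \cite[Chapter 3]{Pis89}, any norm satisfies $\E\|\gamma\|\cdot\E\|\gamma\|_*\le Cd\log(2d)$ after a linear change of coordinates. Taking $b=1$ and $m=d$ gives the lower bound $c\min\{1,\frac{\sqrt d}{n\epsilon}\}/\log(2d)$ in every norm.

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
The upper bounds follow from \eqref{eq:lp}, Fact~\ref{fact:basic}(iv), Corollary~\ref{cor:main} and Theorem~\ref{thm:svi}. For the lower bounds, rescale so that $D=2$ and $L=1$, and let $b\le k$.

For $\ell_p$, take $m=\lfloor d/b\rfloor$. Then $a\le(bm)^{1/p}\E\|\gamma\|_\infty$ and $a_*\le m^{1-1/p}\E\|\gamma\|_\infty$. For Schatten-$p$, let each block consist of $l=\lfloor k/b\rfloor$ columns, so that $m=kl$. A Gaussian matrix with at most $k$ rows and columns has expected operator norm at most $2\sqrt k$. Hence $a\le2\sqrt k(bl)^{1/p}$ and $a_*\le2\sqrt k\,l^{1-1/p}$. In both cases, Theorem~\ref{thm:lower} gives the lower bound
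\[
\frac{c\,b^{-1/p}}{\log(2d)}\min\Big\{1,\frac{\sqrt{bd}}{n\epsilon}\Big\}.
\]
Choose $b=1$ if $p\le2$, and $b=\min\{k,\lceil n^2\epsilon^2/d\rceil\}$ otherwise. This yields $\tilde\Omega(\alpha_{p,k}(\lceil n^2\epsilon^2/d\rceil))$.

The bound $\Omega(\alpha_{p,k}(n))$ is the classical non-private one. Take $b=1$ if $p\le2$, and $b=\min\{k,n\}$ otherwise. Use the domain $b^{-1/p}[-1,1]^b$, placed on the diagonal in the matrix case. Let each record be a uniformly chosen coordinate vector with a random sign, whose unknown bias is $\pm c\sqrt{b/n}$. Assouad's lemma gives excess risk $\Omega(b^{-1/p}\sqrt{b/n})$ for the linear loss. For SSPs, apply these bounds to each player in turn.
\end{proof}

\end{document}
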